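# Lower bounds for the discrete-time dynamic user equilibrium on parallel horizontal queuing networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks how accurately the dynamic user equilibrium (DUE) can be computed in the model of Lespiau, Samaranayake and Bayen: parallel paths, trapezoidal cell transmission dynamics without vehicle holding, and travel times averaged over each departure step. In that model the DUE is a sequence of convex problems. We show that this sequence can evaluate any arithmetic circuit, even when the paths are initially empty and differ only in length. Let $V$ be the total demand, in units of what one path carries in one step. On such networks, equilibrium travel times can be found in polynomial time to within $1+3\sqrt V$ steps. For every $c<1/4$, finding them to within $c\sqrt V$ is PosSLP-hard, even if the equilibrium is unique. Unconditionally, errors of order $\sqrt V$ can occur when each convex problem is solved to a tolerance doubly exponentially small in the number of paths. Conversely, a PosSLP oracle computes a DUE of any network in the model, in time polynomial in the input size and the time horizon.

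## 1. INTRODUCTION

In a *dynamic user equilibrium* (DUE), agents who leave at the same time use only the quickest paths. With the *cell transmission model* of Daganzo (*1*) as the dynamics, the DUE is usually written as a variational inequality that couples all departure times (*2*). Lespiau, Samaranayake and Bayen (*3*) remove this coupling on parallel networks. They prove that later departures do not affect earlier ones when the fundamental diagram is trapezoidal and free-flowing traffic advances one cell per step. They then solve one convex problem per step to a tolerance $\varepsilon$, with any static solver. They do not bound the distance from the output to an exact equilibrium.

Earlier negative results concern other dynamics and larger classes of networks. For vertical queues in continuous time, Cominetti, Correa and Olver (*4*) give series-parallel networks whose equilibria have exponentially many phases. Graf and Harks (*5*) prove that several questions about instantaneous equilibria are NP-hard. On the positive side, Olver, Sering and Vargas Koch (*6*) show that approximate single-commodity equilibria converge to the exact one in continuous time. In discrete time, Han and Heydecker (*7*) point out that the way costs are attached to departure intervals affects the quality of the solution. We know of no earlier complexity lower bound under the hypotheses of (*3*).

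The closest work in method is by Etessami and Yannakakis (*8*). They show that an approximate Nash equilibrium of a finite game can be far from every exact one at doubly exponentially small tolerance, and that getting close to an exact one is PosSLP-hard. PosSLP (*9*) is the problem of deciding whether a circuit over $1,+,-,\times$ computes a positive integer. The class $\mathrm P^{\mathrm{PosSLP}}$ captures polynomial time with exact unit-cost arithmetic, and it contains the sum of square roots problem (*9*). The known upper bounds for PosSLP lie in the counting hierarchy (*9, 10*). Under a conjecture on radicals of polynomials, a polynomial algorithm for it would give $\mathrm{NP}\subseteq\mathrm{BPP}$ (*11*). We take from (*8*) the idea of simulating a circuit on very small numbers. In a game, however, the payoffs can be chosen to wire gates together. Here the paths are independent, and they share only one scalar demand per step.

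Our contribution is to show that this is enough. The DUE problem of (*3*) is complete for $\mathrm P^{\mathrm{PosSLP}}$. On initially empty paths that differ only in length, the best worst-case error in travel time achievable in polynomial time has order $\sqrt V$, unless $\mathrm{PosSLP}\in\mathrm P$. Tolerance $\varepsilon=1$ already guarantees this order, and a doubly exponentially small tolerance need not improve it.

Section 2 gives the model. Section 3 proves the lower bounds. Section 4 gives the matching algorithms and a two-path example.

## 2. PRELIMINARIES

### Notations

| Symbol | Meaning |
|---|---|
| $n,\ T$ | Number of paths and of departure steps, with $\Delta t=1$ |
| $D(k),\ V$ | Demand at step $k$, and total demand $\sum_k D(k)$ |
| $x_p(k)$ | Flow sent to path $p$ at step $k$; its split ratio is $x_p(k)/D(k)$ |
| $\rho_i,\ \rho_i^{\rm jam},\ F_i$ | Content, jam content and capacity of cell $i$ |
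| $w_i\in(0,1]$ | Congestion wave speed of cell $i$ divided by its free flow speed |
| $\tau_p$ | Free flow time of path $p$, equal to its number of cells plus one |

### Dynamics model

A path consists of an infinite buffer, a line of cells and a sink. The flow $x_p(k)\ge 0$ joins the buffer at the start of step $k$, and $\sum_p x_p(k)=D(k)$. Agents keep their order. As required in (*3*), each cell is crossed in one step at free flow speed. The flow from $i$ to $i+1$ during a step is therefore

$$\min\{\rho_i,\ F_i,\ F_{i+1},\ w_{i+1}(\rho^{\rm jam}_{i+1}-\rho_{i+1})\}.\tag{1}$$

The second term is omitted when $i$ is a buffer, and the fourth when $i+1$ is a sink.

**Definition 2.1 (Uniform network)** *A network is uniform if it is initially empty, all cells and sinks have capacity 1, and all cells have $w=0.4$ and $\rho^{\rm jam}=4$.*

Up to the unit of flow, these are the cells of the example in (*3*). In a uniform network no cell ever holds more than one unit, so agents wait only in the buffers.

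### Definition of the travel time

Following (*3*), $TT_{p,k}$ is the average number of steps that the agents entering path $p$ at step $k$ need to reach the sink. At zero flow it is defined as a limit. We write $v_k=\min_p TT_{p,k}$.

**Definition 2.2 (Position and floor)** *In a uniform network, let $q_p(k)$ be the content of buffer $p$ before the departures of step $k$. The floor of path $p$ is $k+\tau_p$, and its position is $a_p(k)=k+\tau_p+q_p(k)$.*

A buffer releases one unit per step. Hence the entrant of rank $y$ at step $k$ arrives at time $\lfloor a_p(k)+y\rfloor$, for almost every $y$. Define the *cost*

$$C(a,x)=\frac1x\int_a^{a+x}\lfloor s\rfloor\,ds,\qquad C(a,0)=\lfloor a\rfloor .$$

A uniform network is then described by $a_p(0)=\tau_p$ and

$$TT_{p,k}=C(a_p(k),x_p(k))-k,\qquad a_p(k+1)=\max\{a_p(k)+x_p(k),\ k+1+\tau_p\}.\tag{2}$$

The function $C(a,\cdot)$ equals $\lfloor a\rfloor$ until $a+x$ reaches $\lfloor a\rfloor+1$, and is strictly increasing afterwards. For an integer $J$ and non-integer $s$ we have $\lfloor s\rfloor+\lfloor J-s\rfloor=J-1$. It follows that

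$$C(a,J-2a)=\frac{J-1}{2}\qquad\text{for } a<J/2.\tag{3}$$

### Problem definition

**Definition 2.3 (Equilibrium)** *An allocation is an $\varepsilon$-DUE if $\sum_p x_p(k)(TT_{p,k}-v_k)\le\varepsilon D(k)$ for every $k$. A DUE is a $0$-DUE.*

This is the stopping criterion of (*3*). Uniqueness always refers to the flows $x_p(k)$.

An instance has rational data, listed cell by cell and step by step. It also includes, in unary, a time horizon $H$ by which all agents arrive under any allocation. Simulating the network thus takes polynomially many arithmetic operations. For a uniform network we may take $H=T+\max_p\tau_p+\lceil V\rceil$.

PROBLEM STATEMENT: Approximate the travel times $v_k$, or the split ratios, of an exact DUE.

**Definition 2.4 (Circuit)** *A circuit computes integers from the constant 1 using $+,-,\times$ and threshold gates $u\mapsto\mathbf 1[u>0]$. Its last gate is a threshold gate.*

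Evaluating such circuits is complete for $\mathrm P^{\mathrm{PosSLP}}$ under many-one reductions, by a standard argument. One oracle call evaluates each threshold gate. Conversely, unroll an oracle machine into a Boolean circuit and write its gates arithmetically. Each query is evaluated by a universal program that selects operands and operations through multiplication by bits, followed by one threshold gate.

## 3. LOWER BOUNDS

### Simulation of circuits

**Theorem 3.1** *Given a circuit with $N$ gates and an integer $M\ge1$, one can construct a uniform network and a demand in time polynomial in $N$ and $M$, with the following properties. Let $b\in\{0,1\}$ be the output of the circuit.*

1. *We have $n=O(N)$, $\tau_2=O(N)$, $\max_p\tau_p=O(N^2+M)$, $T=O(N^2+M^2)$ and $V=4M^2+O(NM+N^3)$. All demands are multiples of $1/256$.*
2. *The DUE is unique.*
3. *Its last travel time is $v_{T-1}=\tau_2+\frac12+(1-b)M$.*
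4. *The last split ratios of paths 1 and 2 are $0$ and $1$ in some order if $b=1$. They are both $\frac12$ if $b=0$.*

Numbers will be stored in the fractional parts of the queue lengths. Paths will drop out of use, longest first, as congestion recedes, and this order will determine which stored numbers are read.

We first give a uniqueness criterion. Call the common cost of the used paths the *level* of a one-step equilibrium.

**Lemma 3.1** *If a one-step equilibrium $x$ has level $\lambda$, and at most one path has $\lfloor a_p\rfloor=\lambda$, then $x$ is the only equilibrium of that step.*

*Proof:* Let $x'\ne x$ be an equilibrium with level $\lambda'$. Choose $p,q$ with $x'_p>x_p$ and $x'_q<x_q$. Then
$$\lambda'=C(a_p,x'_p)\ge C(a_p,x_p)\ge\lambda=C(a_q,x_q)\ge C(a_q,x'_q)\ge\lambda'.$$
Both cost functions therefore equal $\lambda$ on an interval. This gives $\lfloor a_p\rfloor=\lfloor a_q\rfloor=\lambda$, a contradiction. ∎

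We say that flow $x$ *moves* a path from $a$ to $a+x$. Let $\ell$ be an integer. By (3) and Lemma 3.1, each of the following is the unique equilibrium for its total demand.

* **Shift with bound $\ell$.** One path is at $a<\ell$ and all others are at $\ell$ or above. The first path takes the whole demand and moves to a position $a'$ with $a+a'<2\ell+1$. Its cost is less than $\ell$.
* **Fold at $\ell$.** One path is at $\ell$ and no other is in $[\ell,\ell+1)$. That path takes a flow in $[0,1]$. Every path at $a<\ell$ moves to $2\ell+1-a$, and the rest take nothing. The level is $\ell$.

*Proof of Theorem 3.1:* In parts a) to c) we work with a *script*. In a script, paths have prescribed integer starting positions, floors are ignored, and a path may be *removed* permanently between two steps. The starting positions, demands and removals must not depend on the values being computed. Parts d) and e) realize the script in a uniform network, and part f) amplifies its output.

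Let $\delta=1/256$ and $\eta=4\delta=1/64$.

**a) Operations.** The script is a sequence of operations, numbered $j=0,1,\dots$. During operation $j$ we measure positions from the origin $16j$.

At the start of an operation, every path that has been used and not removed is *stored*. A stored path is at $-\frac{15}{2}+s_p$, where $|s_p|\le\frac12$ is its *signal*. Let $S$ be the sum of the signals, and let $z=2S$. We require $|z|\le\frac12$.

The operation has one new path $f$, whose starting position is $0$. It may have a second new path $g$, whose starting position is $2$. The new paths of later operations are at 16 or above.

If $m$ paths are stored, the first demand is $16m+\frac12$. This produces a fold at 0. Stored path $p$ takes $16-2s_p$ and moves to $\frac{17}{2}-s_p\ge 8$. Path $f$ takes the remainder and moves to $\frac12+z$. The operation then continues in one of four ways.

• *Copy.* Shift $f$ by 8, with bound 8.

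• *Constant* (used when $z=0$). Shift $f$ by $8+\delta$, with bound 8.

• *Ratio* (used when $|z|\le\frac1{16}$). Shift $f$ by $\frac{41}{16}$, with bound 2. Then shift $g$ by $\frac{31}{16}$, with bound 3. The two paths are now in $[3,4)$, at distances $u_f=\frac{15}{16}-z$ and $u_g=\frac1{16}$ from 4.

Send demand 2. Since $u_f+u_g=1-z$, the flows $2u/(1-z)$ add up to 2. They move the paths to $4+u(1+z)/(1-z)$, which lies in $(4,5)$ in both cases. Both costs equal $4-(1-z)/2$. This is not an integer and is below the other costs, so the allocation is the unique equilibrium. Path $g$ is now at
$$4+\frac1{16}+\frac{z}{8(1-z)}.$$
Remove $f$, and shift $g$ by $\frac{71}{16}$, with bound 8.

• *Test* (used when $0<|z|\le\frac1{16}$). Shift $f$ by $\frac12$, with bound 2. Send demand $\frac72$. This produces a fold at 2, which moves $f$ to $4-z$ and $g$ to $\frac52+2z$. Shift $g$ by $\frac32$, with bound 3, so that it is at $4+2z$.

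Exactly one of $f,g$ is now below 4. Send demand $\delta$, which shifts that path with bound 4. Remove $g$, and shift $f$ by $\frac92$, with bound 8.

In every case one new path remains, at position $\frac{17}2+\varphi(z)$. The four operations give, respectively,

$$\varphi(z)=z,\qquad \delta,\qquad \frac{z}{8(1-z)},\qquad \delta\,\mathbf 1[z>0]-z.\tag{4}$$

Relative to the next origin, an operation has therefore negated all stored signals and stored one new signal $\varphi(2S)$. It uses at most six steps, and none of its demands depends on the signals.

**b) Wires and gates.** A *wire* carrying $X$ is a pair of stored paths with signals $X/2$ and $-X/2$. Operations exchange the two signs, so the parity of the number of operations tells us which path holds $X/2$. Between gates, the stored paths are partitioned into wires, and $S=0$.

Let $Z=\pm X_1\pm\dots\pm X_i$ be a signed sum over distinct wires, possibly empty. A *gate* with input $Z$ proceeds as follows.

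1. Remove one path from each input wire, chosen so that $S=Z/2$.
2. Apply an operation. It stores a path $h$ with signal $\varphi(Z)$.
3. Remove the other path of each input wire. Now $S=\varphi(Z)$.
4. Apply Copy twice for each output wire that is needed.
5. Remove $h$.

Copy changes the sum $S$ into $-S+2S=S$. Hence, if $|\varphi(Z)|\le\frac14$, each two consecutive copies in step 4 leave two new signals $-2\varphi(Z)$ and $2\varphi(Z)$. These form a wire carrying $4\varphi(Z)$. By (4), we obtain four gates, each with any number of output wires:

| Gate | Output | Condition |
|---|---|---|
| Linear | $4Z$ | $\lvert Z\rvert\le 1/4$ |
| Constant | $\eta$ | No input |
| Ratio | $R(Z)=\dfrac{Z}{2(1-Z)}$ | $\lvert Z\rvert\le 1/16$ |
| Test | $\eta\,\mathbf 1[Z>0]-4Z$ | $0<\lvert Z\rvert\le 1/16$ |

**c) Arithmetic.** Integer coefficients in an input sum are obtained by using several wires with the same value. Direct substitution gives

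$$R(-2R(2Z))=-Z,\qquad R\big(-R(Z)-R(-Z)\big)=-Z^2/2.\tag{5}$$

All arguments of $R$ are admissible when $|Z|\le\eta$ in the first identity and $|Z|\le2\eta$ in the second. The first identity turns a signed sum of absolute value at most $\eta$ into a single gate output. The second multiplies numbers in $[-\eta,\eta]$, since
$$XY=\tfrac12(X+Y)^2-\tfrac12X^2-\tfrac12Y^2.$$
Adding $4Z$ to the output of a Test gate gives $\eta\mathbf 1[Z>0]$.

Represent each integer $u$ of the circuit by two gate outputs $(X,Y)$ with $X=uY$, $|X|\le\eta$ and $0<Y\le\eta$. The constant 1, a sum or difference, a product and a threshold are represented by

$$(\eta,\eta),\quad (X_1Y_2\pm X_2Y_1,\ Y_1Y_2),\quad (X_1X_2,\ Y_1Y_2),\quad (\eta\mathbf 1[2X-Y>0],\ \eta).$$

The bounds are preserved because $2\eta^2\le\eta$. The test is admissible because $2X-Y=(2u-1)Y$ is nonzero and has absolute value at most $3\eta<\frac1{16}$.

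The last threshold gives $\eta b$. Three Linear gates turn it into a single wire carrying $b$. All other wires have been consumed, so only two paths remain, with signals $\pm b/2$.

Each circuit gate uses a bounded number of gates, each with a bounded number of inputs. There are thus $O(N)$ wires, operations and paths. Let $B$ be 16 times the number of operations. The script has at most $B$ steps, and all its positions, measured from the first origin, lie in $[0,B]$.

**d) Loading the empty network.** Number the two surviving paths 1 and 2. Number the others so that they are removed in the order $n,n-1,\dots,3$. Set

$$G=4B,\qquad \tau_p=\begin{cases}Gp&p\le2,\\ Gp+2M&p\ge3,\end{cases}\qquad \Omega=n+\tau_n+2B.$$

Let $\beta_p\in[0,B]$ be the starting position of path $p$ in the script. We use steps $0,\dots,n-1$ to bring every path to $\Omega+\beta_p$. Define the integers
$$e_p=p-1+\tau_p,\qquad \sigma_p=(-1)^{n+1-p},\qquad o_p=e_p-\sigma_p\beta_p\quad(p\le n),\qquad o_{n+1}=\Omega.$$

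We maintain the following property: at the start of step $p-1$, each path $q\le p$ is at $o_p+\sigma_p\beta_q$, and the paths $q\ge p$ have never been used. For $q=p$ these statements agree, since $e_p$ is the floor of path $p$ at that step. The property holds for $p=1$.

At step $p-1$, let $J=o_p+o_{p+1}$. Choose the demand that moves each path $q\le p$ from its position $a$ to
$$J-a=o_{p+1}+\sigma_{p+1}\beta_q.$$
This demand is an integer. The old positions are at most $e_p+B$, and the new ones are at least $e_p+2B+1$. By (3), all these paths have cost $\lambda=(J-1)/2$, which exceeds their old positions.

If $p<n$, path $p$ moves from $e_p$ to at most $e_{p+1}+B$. Hence
$$\lambda\le\frac{e_p+e_{p+1}+B-1}{2}<e_{p+1}-1,$$
and the right side is the lowest position of the paths $q>p$. Lemma 3.1 shows that the allocation is the unique equilibrium. The new positions are above their floors, so the property is maintained. At time $n$, each path is at $\Omega+\beta_p$.

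**e) Removal by waiting.** Run the script from time $n$, replacing each removal by $G$ steps of zero demand. After $i\le B$ script steps and $d$ removals, the time is $n+i+Gd$.

A retained path has $p\le n-d$. Its floor is at most $n+\tau_n+B<\Omega$, so the floor has not affected it during the script.

A removed path has $p>n-d$ and $p\ge 3$. Its floor is at least $n+\tau_n+G=\Omega+2B$. This exceeds every level of the translated script, so the path takes no flow and creates no tie.

The unique equilibrium therefore follows the script, translated by $\Omega$.

**f) Amplification.** Paths 1 and 2 are now at $\mu_1+\frac12\pm\frac b2$ for a known integer $\mu_1$. Wait until the floor of path 2 equals $\mu_1$, which takes $O(B+M)$ steps. For $r=1,\dots,2M$, run a round consisting of one step of demand $2r+1$ and $r-1$ steps of zero demand. Put $\mu_{r+1}=\mu_r+r$.

We claim that at the start of round $r$ the floor of path 2 is $\mu_r$, and the two positions are

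$$\mu_r+\frac r2\pm\frac{br}2.\tag{6}$$

The other paths are then at $\mu_r+G+2M$ or above.

• *If $b=1$*, the demand produces a fold at $\mu_r+r$ in which the upper path takes nothing. The lower path moves to $\mu_r+2r+1=\mu_{r+1}+r+1$.

• *If $b=0$*, each path takes $r+\frac12>1$. The common cost exceeds the integer part of their position and is at most $\mu_r+r+\frac14$. Lemma 3.1 applies.

In both cases the new positions are at least $\mu_{r+1}$, so the floors do not alter them. This proves (6) for $r+1$.

Finish with one step of demand 2, and write $\mu=\mu_{2M+1}$. If $b=1$, the lower path takes everything, at cost $\mu+\frac12$. If $b=0$, each path takes one unit, at cost $\mu+M+\frac12$. Neither level is an integer, so the equilibrium is unique. This step occurs at time $\mu-\tau_2$, which proves properties 2 to 4.

Before part f), each path receives at most $\Omega+B=O(N^2+M)$ units. Part f) uses $4M^2+4M+2$ units. The number of steps is $O(nG+M^2)$. This proves property 1. ∎

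### Hardness of approximation

**Corollary 3.1** *On uniform networks with a unique DUE, each of the following tasks is hard for $\mathrm P^{\mathrm{PosSLP}}$:*

1. *approximating $v_{T-1}$ to within $c\sqrt V$, for any fixed $c<\frac14$;*
2. *approximating $v_{T-1}$ to within any fixed factor;*
3. *approximating the last split ratios with error less than $\frac14$.*

*Proof:* Pad the circuit so that $N$ is large, and take $M=N^2$. The two possible travel times differ by $M=(\frac12-o(1))\sqrt V$, and their ratio tends to infinity. The possible split ratios differ by $\frac12$. Each task therefore determines $b$. ∎

### Tolerance of the static solver

The next result needs no complexity assumption.

**Theorem 3.2** *For all $N,M\ge1$ there is a uniform instance satisfying properties 1 and 2 of Theorem 3.1 which has a $2^{-2^N}$-DUE whose last travel time exceeds that of the DUE by $M$. This approximate equilibrium solves every step but one exactly.*

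*Proof:* Replace part c) by the following gates. Starting from $X_0=\eta$, use (5) to compute $X_{i+1}=X_i^2/2$ for $i<N$. Then $0<X_N\le64^{-2^N}$, and the last Ratio gate of this chain outputs $-X_N$. From that output alone, compute a wire carrying $b=\mathbf 1[X_N>0]$. Apply parts d) to f). The unique DUE has $b=1$.

Consider the step of demand 2 in that Ratio gate. Path $g$ takes $\frac18-X_N/4$ and receives the signal $-X_N/4$. Transfer a flow $X_N/2$ from $f$ to $g$. Both paths still end in $(4,5)$, so their costs remain of the form $4-u/x$. During the transfer the slope $u/x^2$ is below 6 for $g$ and below 1 for $f$. The two costs thus differ by less than $7X_N/2<2^{-2^N}$, and all other costs are larger.

Path $f$ is then removed, and the signal of $g$ has been negated. Solve all later steps exactly. They perform the computation with $-X_N$ in place of $X_N$, which gives $b=0$. ∎

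With $M=N^2$, the error is $(\frac12-o(1))\sqrt V$ on an instance of size polynomial in $N$. For any $c<\frac12$, the stopping criterion of (*3*) therefore cannot guarantee error $c\sqrt V$ with $\log(1/\varepsilon)$ polynomial in the size of the instance.

## 4. COMPUTATION OF THE EQUILIBRIUM

### Approximation in polynomial time

**Theorem 4.1** *On a uniform network, any two $\varepsilon$-DUEs satisfy*
$$|v_k-v'_k|\le1+2\sqrt{(1+\varepsilon)V}\qquad\text{for all }k.$$
*A $1$-DUE can be computed in polynomial time. Its values $v_k$ are within $1+3\sqrt V$ of those of every DUE.*

*Proof:* We use the usual energy estimate for monotone operators, with an error term for rounding. Fix a step. Write $C_p=C(a_p,x_p)=a_p+x_p/2-\theta_p$, where $\theta_p\in[0,1]$, and use primes for the second allocation. In the Euclidean norm,

$$\|a+x-a'-x'\|^2-\|a-a'\|^2=2\sum_p(x_p-x'_p)(C_p-C'_p)+2\sum_p(x_p-x'_p)(\theta_p-\theta'_p).$$

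Definition 2.3 gives $\sum_p(x_p-x'_p)C_p\le\varepsilon D(k)$, and the symmetric inequality holds for $C'$. Also $\sum_p|x_p-x'_p|\le2D(k)$. The right side is therefore at most $4(1+\varepsilon)D(k)$.

Taking the maximum with the floors in (2) does not increase distances. Summing over the steps, the two position vectors are within $2\sqrt{(1+\varepsilon)V}$ of each other, both before and after any allocation. The same holds for the midpoints $a+x/2$ and $a'+x'/2$. Since $|\theta_p-\theta'_p|\le1$, the first claim follows.

For the second claim, set $x_p=2\max\{\lambda-a_p,0\}$ at each step, with $\lambda$ chosen so that the flows sum to $D(k)$. Used paths have cost at most $\lambda$, and all paths have cost at least $\lambda-1$. This is a $1$-DUE. The number $\lambda$ is found by sorting the positions. Each step multiplies a common denominator of the positions and demands by at most $2n$, so all numbers have polynomial length. ∎

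### Exact algorithm with a PosSLP oracle

We now allow arbitrary rational cell parameters and initial densities in (1).

**Theorem 4.2** *With a PosSLP oracle, the flows and travel times of the exact DUE selected by Algorithm 1 below can be compared with given rationals in polynomial time. They can be computed to $r$ bits in time polynomial in the instance size and $r$. Deciding whether its travel time $v_k$ is at most a given rational is complete for $\mathrm P^{\mathrm{PosSLP}}$ under many-one reductions.*

The proof combines a separation bound with Newton's method, as Tiwari (*12*) and Allender et al. (*9*) do for sums of square roots.

*Proof:* Hardness follows from Theorem 3.1. It remains to give the algorithm.

**a) The cost functions.** We first restate the causality property of (*3*) so that it also covers agents of the same departure step. Let $U_i(t)$ be the number of agents beyond cell $i$ at time $t$. By (1),
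$$U_i(t+1)=\min\{U_{i-1}(t),\ U_i(t)+\kappa_i(U_i(t)-U_{i+1}(t))\}$$
for a nonnegative function $\kappa_i$. For the buffer, $U_{i-1}(t)$ counts all agents loaded so far. For any $y\ge0$, the numbers $\min\{U_i(t),y\}$ satisfy the same recursion. Indeed, if $U_i(t)\ge y$, both sides equal $y$. Otherwise the truncation leaves $U_i(t)$ and $U_{i+1}(t)$ unchanged. Thus an agent's arrival time does not depend on the agents behind it.

Fix the flows before step $k$, and suppose $D=D(k)>0$. Simulate path $p$ with the whole demand $D$ on it. This gives the arrival time $\alpha_p(y)$ of the entrant of rank $y$. It is a nondecreasing step function with integer values at most $H$. The mean arrival time of a flow $x\le D$ is
$$C_p(x)=\frac1x\int_0^x\alpha_p(y)\,dy.$$
On a piece where $\alpha_p=j$, we have $C_p(x)=j-A/x$ for a constant $A$. This constant is zero on the first piece and positive on the others.

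**b) One step.** Let $\Lambda=\min_pC_p(D)$. The flows on path $p$ that are compatible with a level $\lambda\le\Lambda$ are:

* zero, if $\lambda<C_p(0)$;
* the closed first piece, if $\lambda=C_p(0)$;
* the single value $A/(j-\lambda)$ on the appropriate piece, if $\lambda>C_p(0)$.

These sets form a connected nondecreasing graph, so their sum contains $D$ for some $\lambda\le\Lambda$. Call a level *critical* if it is at most $\Lambda$ and is the value of some $C_p$ at an end of a piece. Between consecutive critical levels, the used paths and their pieces are fixed. With $t=\min_pj_p-\lambda>0$ and $d_p=j_p-\min_qj_q$, the equilibrium equation there is

$$\Phi(t):=\sum_{p\text{ used}}\frac{A_p}{d_p+t}=D.\tag{7}$$

The minima are taken over used paths, so $A_p>0$ and $\min_pd_p=0$. Equation (7) has exactly one positive root.

**Algorithm 1** *For each $k=0,\dots,T-1$ with $D(k)>0$:*

1. *Compute the functions $C_p$ and sort the critical levels.*
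2. *If a critical level is compatible with total flow $D(k)$, use it, filling tied paths in index order.*
3. *Otherwise, find the two consecutive critical levels that enclose the solution, and solve (7).*

The algorithm returns a DUE. It uses a polynomial number $L$ of arithmetic operations, sign tests and root extractions. We include in $L$ the final comparisons and the calculation of the coefficients obtained by clearing denominators in (7).

**c) Separation.** At most $T$ roots are extracted, each of degree at most $n$. All computed numbers therefore lie in a number field of degree at most $n^T$. We use the following standard properties of the logarithmic Weil height $h$ (*13*, Chapter 1):

* the sum, difference, product and quotient of $\alpha,\beta$ have height at most $h(\alpha)+h(\beta)+\log2$;
* a root of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of the coefficients;
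* a nonzero $\alpha$ of degree $d$ satisfies $\big|\log|\alpha|\big|\le d\,h(\alpha)$.

All heights are thus at most exponential in a polynomial of the input size. Hence there is a polynomially bounded integer $E$ such that, with $\Gamma=2^{2^E}$, every nonzero computed number has absolute value in $[1/\Gamma,\Gamma]$. We may assume $\Gamma\ge2L+6$.

**d) Propagation of errors.** Perturbing the arguments of an operation by $\Delta\le\Gamma^{-6}$ changes its result by at most $\Gamma^6\Delta$. For arithmetic operations this follows directly from c).

For (7), the integers $d_p$ are exact, and $A_p$ and $D$ change by relative amounts at most $\Gamma\Delta$. The perturbed root $\tilde t$ therefore satisfies $|\Phi(\tilde t)-\Phi(t)|\le3\Gamma^2\Delta$. All terms of $\Phi$ vary in the same direction, so a term with $d_p=0$ gives $|1/\tilde t-1/t|\le3\Gamma^3\Delta$. It follows that $|\tilde t-t|\le6\Gamma^5\Delta$.

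Now run Algorithm 1 in rational arithmetic, computing each root to within $\Gamma^{-6(L+2)}$. By induction, every error is at most $L\Gamma^{-12}<\Gamma^{-6}$. Each exact sign, including zero, is recovered by comparing the approximation with $\pm1/(2\Gamma)$. The rational run therefore follows the same branches as the exact one.

**e) Computation of the roots.** Let $\tilde\Phi$ be the perturbed function. Its root $\tilde t$ lies in $[\Gamma^{-2},\Gamma^2]$. Binary search on the exponent finds a power of two $u\in[\tilde t/2,\tilde t]$, using $O(E)$ comparisons and repeated squaring. For $0<u\le\tilde t$,

$$\tilde\Phi(u)-\tilde\Phi(\tilde t)=(\tilde t-u)\sum_p\frac{\tilde A_p}{(d_p+u)(d_p+\tilde t)}\ \ge\ (\tilde t-u)\,\frac{u}{\tilde t}\,|\tilde\Phi'(u)|.$$

By this inequality and convexity, the Newton iterate $u^+$ satisfies
$$0\le1-u^+/\tilde t\le(1-u/\tilde t)^2.$$
Thus $E+O(\log L)$ iterations give the accuracy required in d).

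The whole computation uses polynomially many rational operations. Store each numerator and denominator as a gate of one growing circuit, and decide signs with the oracle. Bits of the output are obtained by bisection. ∎

### Example

The amplification can be seen on a uniform network of two paths with $\tau_1=\tau_2=2$. Table 1 shows two exact equilibria, computed from (2). They resolve the tie at step 1 differently.

**TABLE 1: Two equilibria on two identical paths.**

| Step $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $D(k)$ | 4 | 1 | 3 | 5 | 7 | 9 | 2 |
| Alternating flows | (2,2) | (1,0) | (0,3) | (5,0) | (0,7) | (9,0) | (0,2) |
| $v_k$, alternating flows | 5/2 | 3 | 3 | 4 | 6 | 9 | 17/2 |
| $v_k$, equal split | 5/2 | 3 | 8/3 | 19/5 | 40/7 | 79/9 | 21/2 |

The uniqueness of travel times stated in Theorem 4.3 of (*3*) must therefore be read with the earlier allocations fixed. In Theorem 3.1 there is no such choice: the output of the circuit decides which of the two patterns occurs.

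## 5. CONCLUSION

The decomposition of (*3*) makes every step convex, but the resulting sequence has the full power of polynomial-time exact arithmetic. Its exact equilibria can be approximated arbitrarily well in polynomial time if and only if $\mathrm{PosSLP}\in\mathrm P$. Otherwise, on uniform networks, the best worst-case error in travel time has order $\sqrt V$.

The lower bounds use a growing number of paths, demand bursts far above capacity, and the averaging of integer arrival times over a departure step. They do not apply to the continuous-time model. The complexity for a fixed number of paths, or for constant demand, remains open.
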